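# Exact pointwise rates for a semiparametric mixture of a normal and a symmetric distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a two-component mixture in which one component is parametric and the other is an arbitrary distribution symmetric about an unknown center. Ma and Yao (2015) proved root-$n$ asymptotic normality for a family of estimators, assuming a smooth symmetric density and a nonsingular Jacobian. We remove both assumptions when the parametric component is normal, with its mean and its variance each known or unknown. At every identifiable point, a single estimator converges at one of the rates $n^{-1/2}$, $n^{-1/4}$, $n^{-1/6}$, $n^{-1/8}$, and an explicit formula tells which. All four rates occur, and none can be improved in a local two-point sense. In the root-$n$ case the estimator is asymptotically normal, and it attains the semiparametric bound whenever the efficient information is finite. We also characterize the non-identifiable points. The classification and the upper bounds extend to Student $t$, logistic, Laplace and symmetric stable components, for which the rate at an identifiable point is never slower than $n^{-1/6}$. The limit theorem holds for general smooth parametric components at identifiable points of finite order.

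**Keywords and phrases:** Characteristic function, efficiency, empirical null, identifiability, mixture models, singular information.

## 1. Introduction

Two-component mixtures are often used when one population is well understood and the other is not. A standard semiparametric formulation takes independent observations $X_1,\dots,X_n$ from

$$G=qF_\alpha+p\,\eta(\cdot-\mu),\qquad q=1-p. \tag{1.1}$$

Here $F_\alpha$ has density $f(x;\alpha)$, and $\eta$ is an unknown probability distribution symmetric about zero. The parameter of interest is $\beta=(\mu,p,\alpha^{\mathrm T})^{\mathrm T}$. It ranges over an open set $\mathcal B\subset\mathbb R^d$ on which $0<p<1$. We do not assume that $\eta$ has a density or any moments. When densities exist, we denote them by $g$ and $\eta$.

In multiple testing, $F_\alpha$ is the null distribution of the $z$-scores. It is either $N(0,1)$ or an empirical null $N(m,\sigma^2)$ with unknown parameters (Efron, 2004). The model is also used for contaminated data and in sequential clustering. See Xiang, Yao and Yang (2019) for a review.

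For known $f$, Bordes, Delmas and Vandekerkhove (2006) gave identifiability conditions and a symmetrization estimator, and Bordes and Vandekerkhove (2010) obtained an asymptotically normal version. In the same setting, Maiboroda and Sugakova (2011) studied estimating equations based on odd functions, including adaptive choices with nearly optimal variance. Hohmann and Holzmann (2013) allowed an unknown location in $f$, under tail conditions on characteristic functions. Xiang, Yao and Wu (2014) used a profile Hellinger distance.

The closest work is Ma and Yao (2015). Their Theorem 1 states that estimators built from a working model for $\eta$ are root-$n$ consistent and asymptotically normal. It requires a twice differentiable density $\eta$ and a nonsingular expected Jacobian. They also derive the efficient score and propose a plug-in version of it, without proving a limit theorem for the plug-in estimator.

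These results give sufficient conditions for the rate $n^{-1/2}$. They do not say for which $\eta$ that rate is available, or what replaces it otherwise. The question matters in simple cases. Suppose that the null is $N(0,1)$ and the non-null effects are uniform on $[0,2\mu]$. We show that the model is then identifiable, but that the best rate is $n^{-1/4}$ if the null is known and $n^{-1/8}$ if its mean and variance are estimated.

We define an integer $k$, the *order* of $G$, and construct one estimator $\widehat\beta$ that does not use $k$. The results are as follows.

- For a smooth parametric family and an identifiable point of order $k$, we have $\widehat\beta-\beta=O_p(n^{-1/(2k)})$, and we find the limit law of $\sqrt n(\widehat\mu-\mu)^k$ (Theorem 1).
- For a class of location-scale families, we compute $k$ for every symmetric $\eta$ (Theorem 2). The order is at most 4, and it can equal 4 only for the normal family. For this class, identifiability is the only hypothesis that Theorem 1 needs.
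- If $k=1$ and the family has finite Fisher information, the estimator attains the bound of Ma and Yao whenever their efficient information is finite. Otherwise $\widehat\mu$ converges faster than $n^{-1/2}$ (Theorem 3).
- For the normal family, each slower rate is optimal in a local two-point sense, with a sharp constant. The same holds for other families under positivity and domination conditions (Theorem 4).

Section 2 treats identifiability, and Section 3 presents the estimator and its rates. Section 4 relates them to earlier methods, and Section 5 establishes optimality. Examples and discussion follow in Sections 6 and 7. The proofs are in the Appendix.

## 2. Identifiability

We call $\beta$ *identifiable* if no other $\widetilde\beta\in\mathcal B$ produces $G$ with any symmetric $\widetilde\eta$. Write $\varphi_G,\varphi_\alpha,\varphi_\eta$ for the characteristic functions of $G,F_\alpha,\eta$. The explicit results concern the following families.

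**Condition LS.** We have $f(x;\alpha)=\sigma^{-1}f_0\{(x-m)/\sigma\}$, where $\alpha$ consists of those of $m,\sigma$ that are unknown, possibly neither. The characteristic function of $f_0$ is $\varphi_0(t)=E\exp(-Wt^2/2)$ for some random variable $W>0$. The function
$$\kappa(t)=t\varphi_0'(t)/\varphi_0(t)$$
is strictly decreasing on $(0,\infty)$. If $f_0$ is normal, it is taken to be standard normal.

Under LS, $\varphi_0$ is positive and analytic on $(0,\infty)$, each $(t\,d/dt)^j\varphi_0$ is bounded, and $\kappa(0+)=0$.

The normal, symmetric stable, Laplace, logistic and Student $t$ laws are all scale mixtures of normals (Feller, 1971; Andrews and Mallows, 1974). For the first four, $\kappa(t)$ equals $-t^2$, $-\nu t^\nu$, $-2t^2/(1+t^2)$ and $1-\pi t\coth(\pi t)$, so LS holds. For the $t$ law, $\log W$ has a log-concave density. Marginals of log-concave functions are log-concave (Prékopa, 1973), so $\log\varphi_0(e^s)$ is concave in $s$. Thus $\kappa$ is nonincreasing. It is analytic and nonconstant, so LS holds here too.

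Identifiability can fail under LS.

**Example 1** (Ma and Yao, 2015). If $m=\mu$, a small part of $F_\alpha$ can be moved into the symmetric component. Hence $\beta$ is not identifiable.

**Example 2.** Let $m$ be unknown and unrestricted, and let $G$ give equal weights to three distinct translates of $f_0$. Any one of them can serve as the parametric component, because the other two form a symmetric law.

The next result describes all the failures with $m\ne\mu$.

**Proposition 1.** *Assume LS and $m\neq\mu$. Then $\beta$ is not identifiable if and only if there is $\widetilde\beta\in\mathcal B$ with $h=\widetilde\mu-\mu\ne0$ and $G\ge\widetilde qF_{\widetilde\alpha}$ such that*
$$p\varphi_\eta(t)\sin(ht)=q\sin(vht)\varphi_0(\sigma t)-\widetilde q\sin(\widetilde vht)\varphi_0(\widetilde\sigma t), \tag{2.1}$$
*where $v=(m-\widetilde\mu)/h$ and $\widetilde v=(\widetilde m-\widetilde\mu)/h$, and one of the following holds:*

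1. *$v$ and $\widetilde v$ are integers;*
2. *$\widetilde\sigma=\sigma$, $\widetilde q=q$, and $v-\widetilde v=p/q$ is an even integer.*

*In particular, $\beta$ is identifiable whenever $\eta$ is not a finite linear combination of shifted and rescaled copies of $f_0$.*

No moment or tail condition on $\eta$ is needed, and both $m$ and $\sigma$ may be unknown. The Fourier approach to this question goes back to Bordes, Delmas and Vandekerkhove (2006) and Hohmann and Holzmann (2013). The proof is in Appendix A.1.

## 3. The estimator and its properties

### 3.1. Estimating function and order

In Sections 3.1 and 3.2 the parametric family is general. Let $\|\cdot\|$ be the norm of $L^2\{(0,\infty),e^{-t}dt\}$, and let $\mathcal H$ be the space of its real-valued elements. Define
$$\Psi(\widetilde\beta)(t)=\operatorname{Im}\big[e^{-it\widetilde\mu}\{\varphi_G(t)-\widetilde q\varphi_{\widetilde\alpha}(t)\}\big].$$
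Then $\Psi(\widetilde\beta)=0$ exactly when the signed measure $G-\widetilde qF_{\widetilde\alpha}$ is symmetric about $\widetilde\mu$. Let $\Psi_n$ be the same function with $\varphi_G$ replaced by the empirical characteristic function $\varphi_n$.

Write $\gamma=(p,\alpha^{\mathrm T})^{\mathrm T}$, and let $D_\gamma$ be the derivative of $\Psi$ with respect to $\widetilde\gamma$ at $\beta$. We say that $G$ has **order** $k\ge1$ if there is a smooth curve $\gamma(h)$ with $\gamma(0)=\gamma$ such that
$$\Psi\{\mu+h,\gamma(h)\}=h^k\psi+O(|h|^{k+1})\quad\text{in }\mathcal H, \tag{3.1}$$
and the linear map $D=(\psi,D_\gamma):\mathbb R^d\to\mathcal H$ is injective.

By (A.2) below, the minimum of $\|\Psi(\mu+h,\widetilde\gamma)\|$ over $\widetilde\gamma$ near $\gamma$ is then of exact order $|h|^k$, so $k$ is unique. For $k=1$ we use the constant curve, which gives
$$\psi=\partial\Psi/\partial\widetilde\mu\,\big|_\beta=-pt\varphi_\eta(t).$$
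The map $D_\gamma$ does not involve $\eta$. If it is injective, the order is one unless $t\varphi_\eta(t)$ lies in its finite-dimensional range.

### 3.2. The estimator

Let $n\ge3$, $\lambda=1/\log n$ and $J(\widetilde\beta)=|\widetilde\beta|+1/\operatorname{dist}(\widetilde\beta,\mathcal B^c)$. Any measurable choice of the minimizers below may be used.

**Step 1.** Let $\check\beta$ minimize $\sqrt n\rho_n+J$ over $\mathcal B$, where
$$\rho_n(\widetilde\beta)=\inf_{\widetilde\eta}\big\|e^{-it\widetilde\mu}(\varphi_n-\widetilde q\varphi_{\widetilde\alpha})-\widetilde p\varphi_{\widetilde\eta}\big\|.$$
The infimum is over all symmetric probability distributions.

**Step 2.** Let $K_n$ be the empirical covariance operator on $\mathcal H$ of the $n$ functions $t\mapsto\sin\{t(X_i-\check\mu)\}$.

**Step 3.** Let $\widehat\beta$ minimize
$$\big\langle\Psi_n(\widetilde\beta),(K_n+\lambda)^{-1}\Psi_n(\widetilde\beta)\big\rangle$$
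over the closed ball with center $\check\beta$ and radius $\lambda\operatorname{dist}(\check\beta,\mathcal B^c)$.

Let $K$ be the covariance operator of $t\mapsto\sin\{t(X-\mu)\}$. We show in Appendix A.3 that
$$\mathbf u^{\mathrm T}V\mathbf u=\inf\{\langle w,Kw\rangle:\ w\in\mathcal H,\ D^*w=\mathbf u\},\qquad\mathbf u\in\mathbb R^d, \tag{3.2}$$
defines a nonnegative definite matrix $V$. The regularity conditions C1–C3 are listed in Appendix A.2. Conditions C1 and C2 concern only the parametric family.

**Theorem 1.** *Let $\eta$ be any symmetric distribution. Suppose that $\beta$ is identifiable, $G$ has order $k$, and C1 holds. Then there is a function $\ell=(\ell_1,\dots,\ell_d)^{\mathrm T}$ with mean zero and covariance $V$ under $G$ such that the following hold, with $Z_n=n^{-1/2}\sum_{i=1}^n\ell(X_i)$.*

1. *If $k=1$, then $\sqrt n(\widehat\beta-\beta)=Z_n+o_p(1)\to N(0,V)$ in distribution.*
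2. *If $k\ge2$, then*
$$\sqrt n(\widehat\mu-\mu)^k=\begin{cases}Z_{n1}+o_p(1),&k\text{ odd},\\ \max(Z_{n1},0)+o_p(1),&k\text{ even},\end{cases}$$
*and $\widehat\gamma-\gamma=\gamma'(0)(\widehat\mu-\mu)+o_p(n^{-1/(2k)})$.*

*In every case $\widehat\beta-\beta=O_p(n^{-1/(2k)})$.*

### 3.3. The order in location-scale families

Under LS, put $\delta=(m-\mu)/\sigma$ and
$$r=\begin{cases}1,&m\text{ is known},\\3,&f_0\text{ is normal and both }m\text{ and }\sigma\text{ are unknown},\\2,&\text{otherwise}.\end{cases}$$
Call $\eta$ *exceptional* if, for all $t>0$,
$$p\varphi_\eta(t/\sigma)=q\varphi_0(t)\Big[\{a+c\kappa(t)\}\frac{\sin(\delta t)}t+b\cos(\delta t)\Big]. \tag{3.3}$$
Here $a,b,c$ are real constants, with $b=0$ if $m$ is known and $c=0$ if $\sigma$ is known. Letting $t\to0$ gives $p=q(a\delta+b)$. For a given $\beta$, the exceptional laws therefore have at most two free parameters.

**Theorem 2.** *Assume LS and $m\ne\mu$, and let $\eta$ be any symmetric distribution. If $\eta$ is not exceptional, then $G$ has order one. If $\eta$ is exceptional, then $(a,b,c)$ is unique and $G$ has order*
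$$k=\begin{cases}2,&c\ne0,\\ r+1,&c=0,\ b\in\{0,-2\},\\ r,&c=0,\ b\notin\{0,-2\}.\end{cases}$$

The proof is in Appendix A.4. LS implies C1, and identifiability implies $m\ne\mu$. We therefore obtain a result with no smoothness or rank assumption on $\eta$.

**Corollary 1.** *Under LS, the conclusions of Theorem 1 hold at every identifiable point, with $k\le4$ given by Theorem 2. If $f_0$ is not normal, then $k\le3$.*

For the normal family with $\sigma=1$, (3.3) says that
$$\frac{2p}q\eta(x)=a\{\Phi(x+\delta)-\Phi(x-\delta)\}+b\{f_0(x+\delta)+f_0(x-\delta)\}+c\{f_0'(x+\delta)-f_0'(x-\delta)\}, \tag{3.4}$$
where $\Phi$ is the standard normal distribution function. If $c=0$ and $b\neq0$, the second term dominates in the tails, so $b>0$. Table 1 lists the resulting rates.

**Table 1.** *Rate of $\widehat\beta$ at identifiable points with a normal component. The first four rows refer to laws of the form (3.3) with unrestricted $a,b,c$.*

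| $\eta$ | $m,\sigma$ known | only $\sigma$ unknown | only $m$ unknown | $m,\sigma$ unknown |
|---|---|---|---|---|
| $b=c=0$ | $n^{-1/4}$ | $n^{-1/4}$ | $n^{-1/6}$ | $n^{-1/8}$ |
| $b\ne0,\ c=0$ | $n^{-1/2}$ | $n^{-1/2}$ | $n^{-1/4}$ | $n^{-1/6}$ |
| $b=0,\ c\ne0$ | $n^{-1/2}$ | $n^{-1/4}$ | $n^{-1/2}$ | $n^{-1/4}$ |
| $b\ne0,\ c\ne0$ | $n^{-1/2}$ | $n^{-1/2}$ | $n^{-1/2}$ | $n^{-1/4}$ |
| any other law | $n^{-1/2}$ | $n^{-1/2}$ | $n^{-1/2}$ | $n^{-1/2}$ |

## 4. Relation to existing estimators

Each $w\in\mathcal H$ defines an odd function
$$A_w(y)=\int_0^\infty w(t)\sin(ty)e^{-t}dt.$$
The equation $\langle w,\Psi_n(\widetilde\beta)\rangle=0$ belongs to the general class in Section 3.1 of Ma and Yao (2015). Step 3 thus combines a continuum of their estimating equations, and the choice of a working model disappears.

When $k\ge2$, the part of $G-\widetilde qF_{\widetilde\alpha}$ that is odd about $\widetilde\mu$ has zero derivative along the curve in (3.1). The mean of each of their estimating functions is an integral against this odd part. Whenever that integral can be differentiated under the integral sign, the expected Jacobian is singular. No choice of working model then brings these points within their Theorem 1.

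Several ingredients of the construction come from earlier work. Butucea and Vandekerkhove (2014) used the imaginary part of a characteristic function as a contrast in a related mixture. Regularized weighting of a continuum of moments is due to Carrasco and Florens (2000). Step 1 uses the nonnegativity of the unknown component, as do Patra and Sen (2016). Here its role is to discard roots of the estimating equations that do not correspond to a mixture.

The rates $n^{-1/(2k)}$ and the distinction between odd and even $k$ are known for parametric likelihoods whose information matrix has corank one (Rotnitzky et al., 2000). For moment estimators, see Sargan (1983) and Dovonon and Hall (2018). Slow rates, including $n^{-1/8}$, also arise in overfitted parametric mixtures (Chen, 1995; Ho and Nguyen, 2016). In the present model they occur with fixed positive weights and distinct centers. The main contribution here is to find every point where they occur under LS, with its exact order, and to match the rates by lower bounds for the normal family.

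## 5. Efficiency and optimality of the rates

The efficient score in Theorem 3 of Ma and Yao (2015) can be written as $S_{\rm eff}=B-\omega\,E(B)/E(\omega)$, where
$$B(x)=\frac1{g(x)+g(2\mu-x)}\begin{pmatrix}-2p\eta'(x-\mu)\\ f(2\mu-x;\alpha)-f(x;\alpha)\\ q\{f'_\alpha(x;\alpha)-f'_\alpha(2\mu-x;\alpha)\}\end{pmatrix},\qquad \omega(x)=\frac{g(2\mu-x)}{g(x)+g(2\mu-x)}.$$
Let $S_\gamma$ denote its last $d-1$ entries. These are defined for every $\eta$ if the ratios are read as Radon–Nikodym derivatives with respect to the sum of $G$ and its reflection about $\mu$.

**Theorem 3.** *Assume the conditions of Theorem 1 with $k=1$, and C2.*

1. *Suppose that $\eta$ has an absolutely continuous density with*
$$\int\frac{\eta'(x)^2}{g(\mu+x)+g(\mu-x)}\,dx<\infty. \tag{5.1}$$
*Then $V=\{E(S_{\rm eff}S_{\rm eff}^{\mathrm T})\}^{-1}$ and $\ell=VS_{\rm eff}$.*
2. *For any other $\eta$, we have $\widehat\mu-\mu=o_p(n^{-1/2})$, and $\sqrt n(\widehat\gamma-\gamma)\to N[0,\{E(S_\gamma S_\gamma^{\mathrm T})\}^{-1}]$ in distribution.*

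Condition (5.1) says only that the efficient information is finite. In the second case, the covariance is the one that the efficient score gives when $\mu$ is known. This dichotomy parallels the result of Stone (1975) for the symmetric location model.

The rate $n^{-1/2}$ for the whole vector $\beta$ cannot be improved. Indeed, the submodel $(1-s)G+sF_\alpha$ changes $p$ by $-sp$ and has likelihood ratio $1+O(s)$ uniformly in $x$. The next theorem treats the slower rates.

**Theorem 4.** *Assume the conditions of Theorem 1 with $k\ge2$. Suppose either that LS holds with $f_0$ normal, or that C3 holds and $\eta(x)>0$ for all $x$. Then $\tau^2=V_{11}$ is positive. For all small $h$ of one sign, there are distributions $G_h$ in model (1.1), with center $\mu+h$ and parameter $\beta+O(|h|)$, such that*
$$\frac{dG_h}{dG}=1+h^k\frac{\ell_1}{\tau^2}+o(|h|^k)\quad\text{in }L^2(G). \tag{5.2}$$
*Fix $u>0$, and let $h_n$ have that sign with $|h_n|=(u/\sqrt n)^{1/k}$. Then every estimator $T_n$ satisfies*
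$$\liminf_{n\to\infty}\Big\{P_G\big(|T_n-\mu|\ge\tfrac12|h_n|\big)+P_{G_{h_n}}\big(|T_n-\mu-h_n|\ge\tfrac12|h_n|\big)\Big\}\ge2\Phi\Big(-\frac u{2\tau}\Big). \tag{5.3}$$
*The right side is the smallest limiting sum of error probabilities for testing $G$ against $G_{h_n}$. It is attained by rejecting $G$ when $(\widehat\mu-\mu)^k/h_n^k>1/2$. Moreover, $\widehat\beta$ keeps the rate $n^{-1/(2k)}$ under $G_{h_n}$.*

Every entry of Table 1 is therefore optimal in this local sense. The proofs are in Appendices A.5 and A.6.

## 6. Examples

### 6.1. Heavy-tailed alternatives

The simulations of Ma and Yao (2015) mix a normal law with a shifted $t_4$ law. For a normal component, every $\eta$ arising in Proposition 1 or in (3.3) has moments of all orders. Their designs are thus identifiable and of order one, even with both $m$ and $\sigma$ unknown. The estimator $\widehat\beta$ is efficient there.

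### 6.2. Uniform effects

Let the null be $N(0,1)$. Let the non-null observations be $N(\vartheta,1)$, with $\vartheta$ uniform on $[0,2\mu]$ and $\mu>0$. For every $p$, this is (3.4) with $b=c=0$, the first row of Table 1.

The exponents have an informal explanation. Moving the center to $\mu+h$, with $h>0$, hands the effects in $[0,2h]$ over to the null. These effects have total mass of order $h$. If the null can absorb their first $j$ moments, the remaining discrepancy is of order $h\cdot h^{j+1}$. The values $j=0,1,2$ correspond to $k=2,3,4$.

Now let both $m$ and $\sigma$ be unknown. Adding equal atoms at $0$ and $2\mu$ to the law of $\vartheta$ gives $a\delta>0$, $b>0$ and $c=0$, so $k=3$. A further small $c$ with $c\delta>0$ keeps (3.4) positive and gives $k=2$.

All these examples have $a\ne0$. The functions $t^j\exp(i\widetilde mt-\widetilde\sigma^2t^2/2)$ are linearly independent for distinct $(j,\widetilde m,\widetilde\sigma)$. Multiplying (3.3) by $t$ therefore shows that $\eta$ is not a finite linear combination of normal densities. By Proposition 1, the examples are identifiable. Hence all four rates occur within the empirical null model.

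## 7. Discussion

For a normal component and an arbitrary symmetric $\eta$, there are three possibilities. The parameter may be unidentifiable, as described in Section 2. It may be identifiable with an exceptional $\eta$, in which case the rate is $n^{-1/4}$, $n^{-1/6}$ or $n^{-1/8}$. In all remaining cases it is estimable at the rate $n^{-1/2}$, with the covariance in Theorem 3.

The rates are pointwise in $G$. We do not claim uniformity over fixed neighborhoods, and uniform rates in mixture models can be slower than pointwise ones (Heinrich and Kahn, 2018). For even $k$, Theorem 1 gives the limit law of $|\widehat\mu-\mu|$ but not of its sign. For non-normal families, the lower bound needs the extra conditions in Theorem 4, which exclude the Laplace density. We have not studied the computation or finite-sample behavior of the estimator.

## Appendix

Throughout, $C$ denotes a positive constant that may change from line to line.

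### A.1. Proof of Proposition 1

A parameter $\widetilde\beta$ produces $G$ if and only if $G\ge\widetilde qF_{\widetilde\alpha}$ and $\Psi(\widetilde\beta)=0$. With $h=\widetilde\mu-\mu$, the latter equation is
$$p\varphi_\eta(t)\sin(ht)=q\sin\{(m-\widetilde\mu)t\}\varphi_0(\sigma t)-\widetilde q\sin\{(\widetilde m-\widetilde\mu)t\}\varphi_0(\widetilde\sigma t).$$
For $h\ne0$ this is (2.1), which proves sufficiency.

Suppose that the equation holds with $h=0$. Comparing zeros, and signs near the origin, gives $\widetilde m=m$. Cancelling the sine and letting $t\to0$ gives $\widetilde q=q$. Since $\varphi_0$ is strictly decreasing on $(0,\infty)$, also $\widetilde\sigma=\sigma$. Thus $\widetilde\beta=\beta$.

Suppose now that $h\ne0$. At the points $t_l=l\pi/|h|$, $l=1,2,\dots$, equation (2.1) gives
$$\sin(l\pi\widetilde v)=y_l\sin(l\pi v),\qquad y_l=\frac{q\varphi_0(\sigma t_l)}{\widetilde q\varphi_0(\widetilde\sigma t_l)}>0.$$
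Hence $v$ is an integer if and only if $\widetilde v$ is. Assume that neither is.

The last display is symmetric in the two parameters, so we may assume $\sigma\ge\widetilde\sigma$. The logarithmic derivative of $\varphi_0(\sigma t)/\varphi_0(\widetilde\sigma t)$ is $\{\kappa(\sigma t)-\kappa(\widetilde\sigma t)\}/t$. Thus $y_l$ is nonincreasing, and it is strictly decreasing if $\sigma>\widetilde\sigma$.

Let $y=\lim y_l$. The almost periodic sequence $\sin(l\pi\widetilde v)-y\sin(l\pi v)$ tends to zero, so it vanishes identically. Taking $l=1$ gives $y_1=y$, and therefore $\sigma=\widetilde\sigma$.

Now $y_l=q/\widetilde q$ for all $l$. The equations for $l=1,2$ give $\cos\pi v=\cos\pi\widetilde v$. It follows that $q=\widetilde q$ and $\sin\pi v=\sin\pi\widetilde v$, so $v-\widetilde v$ is an even integer. Dividing (2.1) by $ht$ and letting $t\to0$ gives $p=q(v-\widetilde v)$.

Finally, $\sin(js)/\sin s$ is a trigonometric polynomial for each integer $j$. This proves the last assertion in case 1. In case 2, use in addition
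$$\sin(vs)-\sin(\widetilde vs)=2\cos\{(v+\widetilde v)s/2\}\sin\{(v-\widetilde v)s/2\}.\qquad\square$$

### A.2. Regularity conditions

**C1.** The map $\widetilde\beta\mapsto e^{-it\widetilde\mu}\varphi_{\widetilde\alpha}(t)$ into $L^2\{(0,\infty),e^{-t}dt\}$ is continuous on $\mathcal B$ and $k+1$ times continuously differentiable near $\beta$.

**C2.** The derivative $\partial\varphi_\alpha/\partial\alpha$ is the Fourier transform of $f'_\alpha=\partial f/\partial\alpha$, and $\int|f'_\alpha|^2/f<\infty$.

**C3.** The density $f$ is positive and $k$ times continuously differentiable in $(x,\alpha)$, and $\eta$ has a continuous density. There are $\epsilon>0$ and a positive, even, locally bounded function $M$ such that all partial derivatives of $f$ of orders $0,\dots,k$ at $(\mu+x+s,\widetilde\alpha)$ are bounded in absolute value by $M(x)$ whenever $|s|+|\widetilde\alpha-\alpha|\le\epsilon$. For some $x_*>0$,
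$$\int_{|x|>x_*}M^{2k}\eta^{1-2k}\,dx<\infty.$$

Under LS, every parameter derivative of $e^{it(\widetilde m-\widetilde\mu)}\varphi_0(\widetilde\sigma t)$ is bounded by a polynomial in $t$, locally uniformly in the parameter. Hence C1 holds for every $k$, and derivatives in $\mathcal H$ can be computed pointwise in $t$. The normal family also satisfies C2.

### A.3. Proof of Theorem 1

Put $\epsilon_n=n^{-1/(2k)}$. We write $\widetilde O_p$ for an $O_p$ bound up to a fixed power of $\log n$. Since $E|\varphi_n(t)-\varphi_G(t)|^2\le1/n$,
$$\|(1+t)(\varphi_n-\varphi_G)\|=O_p(n^{-1/2}). \tag{A.1}$$

*Local coordinates.* All powers of $t$ belong to $\mathcal H$. By C1, $\Psi$ is therefore $k+1$ times continuously differentiable near $\beta$, whatever $\eta$ is. Write a nearby parameter as $\widetilde\beta=(\mu+h,\gamma(h)+\xi)$, and put $\theta=(h^k,\xi)$. By (3.1) and a Taylor expansion in $\xi$,
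$$\Psi(\widetilde\beta)=D\theta+O(|\widetilde\beta-\beta|\,|\theta|). \tag{A.2}$$
Since $D$ is injective, on a neighborhood of $\beta$ we have
$$|\theta|\le C\|\Psi(\widetilde\beta)\|,\qquad|\widetilde\beta-\beta|\le C|\theta|^{1/k}. \tag{A.3}$$

*The preliminary estimator.* Define $\rho$ like $\rho_n$, with $\varphi_G$ in place of $\varphi_n$. Both functions are continuous. They satisfy $|\rho_n-\rho|\le\|\varphi_n-\varphi_G\|$, $\|\Psi\|\le\rho$ and $\rho(\beta)=0$.

Suppose that $\rho(\widetilde\beta)=0$. Let $\chi$ be the signed measure $(G-\widetilde qF_{\widetilde\alpha})/\widetilde p$ translated by $-\widetilde\mu$. Its Fourier transform is the almost everywhere limit of a sequence $\varphi_{\eta_j}$, with each $\eta_j$ a symmetric probability distribution. Hence $\chi$ is symmetric. By Fourier inversion and dominated convergence, the convolution of $\chi$ with any normal density is the pointwise limit of the corresponding convolutions of $\eta_j$. It is therefore nonnegative, and so $\chi\ge0$. Identifiability now gives $\widetilde\beta=\beta$.

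The sublevel sets of $J$ are compact subsets of $\mathcal B$, so $\check\beta$ exists. Comparison with $\beta$ gives $J(\check\beta)=O_p(1)$ and $\rho(\check\beta)=O_p(n^{-1/2})$. On a compact set, $\rho$ is bounded away from zero outside any neighborhood of $\beta$. Thus $\check\beta$ is consistent, and (A.3) gives $\check\beta-\beta=O_p(\epsilon_n)$.

Consequently, any random point within $\widetilde O_p(\epsilon_n)$ of $\beta$ lies in the ball of Step 3 with probability tending to one.

*The weights.* The functions in Step 2 have norm at most one. Replacing $\check\mu$ by $\mu$ changes each of them by at most $\|t\|\,|\check\mu-\mu|$. Together with a second-moment bound in Hilbert–Schmidt norm, this gives $\|K_n-K\|_{\rm op}=O_p(\epsilon_n)$. Hence
$$\|(K_n+\lambda)^{-1}-(K+\lambda)^{-1}\|_{\rm op}\le\lambda^{-2}\|K_n-K\|_{\rm op}=\widetilde O_p(\epsilon_n). \tag{A.4}$$
Put $\|v\|_n^2=\langle v,(K_n+\lambda)^{-1}v\rangle$ and $\|v\|_\lambda^2=\langle v,(K+\lambda)^{-1}v\rangle$. Both lie between $\|v\|^2/2$ and $\|v\|^2/\lambda$.

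*Quadratic approximation.* The estimator $\widehat\beta$ is consistent because $\lambda\to0$. Comparison with $\beta$ in Step 3 gives $\|\Psi_n(\widehat\beta)\|=\widetilde O_p(n^{-1/2})$. By (A.1) and (A.3), its local coordinate satisfies $\widehat\theta=\widetilde O_p(n^{-1/2})$. We also have
$$\|\Psi_n(\widetilde\beta)-\Psi(\widetilde\beta)-\Psi_n(\beta)\|\le|h|\,\|t(\varphi_n-\varphi_G)\|.$$
Combining this with (A.1)–(A.4), every random $\widetilde\beta$ with $\theta=\widetilde O_p(n^{-1/2})$ satisfies
$$\|\Psi_n(\widetilde\beta)\|_n^2=\|\Psi_n(\beta)+D\theta\|_\lambda^2+\widetilde O_p(\epsilon_n/n). \tag{A.5}$$

Let $\Theta=\mathbb R^d$ for odd $k$, and $\Theta=[0,\infty)\times\mathbb R^{d-1}$ for even $k$. Let $\theta^\circ$ minimize $\|\Psi_n(\beta)+D\theta\|_\lambda^2$ over $\Theta$. Comparison with $\theta=0$ gives $\theta^\circ=\widetilde O_p(n^{-1/2})$. Thus $\theta^\circ$ is the coordinate of a point of the ball with probability tending to one. By convexity of $\Theta$, (A.5), and the minimizing property of $\widehat\beta$,
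$$\|D(\widehat\theta-\theta^\circ)\|_\lambda^2\le\|\Psi_n(\beta)+D\widehat\theta\|_\lambda^2-\|\Psi_n(\beta)+D\theta^\circ\|_\lambda^2\le\widetilde O_p(\epsilon_n/n).$$
Therefore $\widehat\theta=\theta^\circ+o_p(n^{-1/2})$.

The unconstrained minimizer of the quadratic is
$$\bar\theta=-V_\lambda D^*(K+\lambda)^{-1}\Psi_n(\beta),\qquad V_\lambda=\{D^*(K+\lambda)^{-1}D\}^{-1}.$$
For odd $k$, $\theta^\circ=\bar\theta$. For even $k$, minimizing first over $\xi$ shows that $\theta_1^\circ=\max(\bar\theta_1,0)$.

*The limit as $\lambda\to0$.* Write $\bar A_w(x)=A_w(x-\mu)-EA_w(X-\mu)$. Then
$$\langle w,\Psi_n(\beta)\rangle=n^{-1}\sum_{i=1}^n\bar A_w(X_i),\qquad\langle w,Kw\rangle=E\bar A_w^2.$$
Fix $\mathbf u$. The minimum of $\langle w,(K+\lambda)w\rangle$ subject to $D^*w=\mathbf u$ is $\mathbf u^{\mathrm T}V_\lambda\mathbf u$. It is attained at $w_\lambda=(K+\lambda)^{-1}DV_\lambda\mathbf u$. Hence, as $\lambda\downarrow0$, $V_\lambda$ decreases to a matrix $V$ satisfying (3.2), and
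$$\mathbf u^{\mathrm T}V\mathbf u\le E\bar A_{w_\lambda}^2\le\mathbf u^{\mathrm T}V_\lambda\mathbf u.$$
The midpoint of $w_\lambda$ and $w_{\lambda'}$ also satisfies the constraint. The parallelogram identity therefore gives
$$E(\bar A_{w_\lambda}-\bar A_{w_{\lambda'}})^2\le2\mathbf u^{\mathrm T}(V_\lambda+V_{\lambda'}-2V)\mathbf u\to0.$$
So $-\bar A_{w_\lambda}$ converges in $L^2(G)$. The limit is linear in $\mathbf u$, and we write it as $\mathbf u^{\mathrm T}\ell$. The vector $\ell$ has mean zero and covariance $V$.

Since $\mathbf u^{\mathrm T}\bar\theta=-n^{-1}\sum_i\bar A_{w_\lambda}(X_i)$, Chebyshev's inequality gives $\sqrt n\bar\theta=Z_n+o_p(1)$. This proves part 1 and the statement about $\widehat\mu$ in part 2. The remaining statement follows from $\widehat\gamma=\gamma(\widehat\mu-\mu)+\widetilde O_p(n^{-1/2})$. $\square$

### A.4. Proof of Theorem 2

All calculations are pointwise in $t$, so an affine change of variable lets us take $\mu=0$, $\sigma=1$ and $m=\delta\ne0$. Put $z=it$. For a complex function $U$ of $t>0$, define
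$$\mathcal LU=q\varphi_0(t)\operatorname{Im}\{e^{\delta z}U(t)\}.$$

**Lemma 1.** *Let $U$ be continuous, with $\operatorname{Im}U=t(b_0+b_1\kappa)$ for real constants $b_0,b_1$. If $\mathcal LU=0$, then $U=0$.*

*Proof.* At the positive zeros of $\sin(\delta t)$ we get $b_0+b_1\kappa(t)=0$. Since $\kappa$ is injective, $b_0=b_1=0$. Then $U\sin(\delta t)=0$, and continuity gives $U=0$. $\square$

We can write $\widetilde q\varphi_{\widetilde\alpha}=q\varphi_0e^{\delta z}e^Q$, where
$$Q=\log(\widetilde q/q)+(\widetilde m-m)z+\log\{\varphi_0(\widetilde\sigma t)/\varphi_0(t)\}. \tag{A.6}$$
With $\widetilde\sigma=e^s$, the last term is $s\kappa+\tfrac12s^2t\kappa'+O(|s|^3)$.

Let $\mathcal Q$ be the real span of $1$, of $z$ if $m$ is unknown, and of $\kappa$ if $\sigma$ is unknown. The range of $D_\gamma$ is $\mathcal L\mathcal Q$, and $D_\gamma$ is injective by Lemma 1. The order is therefore one unless
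$$pt\varphi_\eta(t)=\mathcal LP\quad\text{for some }P=a+bz+c\kappa\in\mathcal Q.$$
This equation is (3.3), and Lemma 1 shows that $P$ is unique.

Assume from now on that it holds. The function $\sin(ht)/t=e^{-hz}(e^{2hz}-1)/(2z)$ is real. Hence
$$\Psi(h,\widetilde\gamma)=\mathcal L\{e^{-hz}(1-e^Q)\}-p\varphi_\eta(t)\sin(ht)=\mathcal L\{e^{-hz}(\Lambda_h-e^Q)\}, \tag{A.7}$$
where
$$\Lambda_h=1-P\,\frac{e^{2hz}-1}{2z}.$$

For fixed $t$ and small $h$, expand $-\log\Lambda_h=\sum_{j\ge1}h^jL_j$. Its derivative in $h$ is $Y=Pe^{2hz}/\Lambda_h$, which solves $\partial_hY=Y(Y+2z)$ with $Y(0)=P$. Repeated differentiation gives
$$L_1=P,\qquad L_2=\tfrac12P(P+2z),\qquad L_3=\tfrac13P(P+z)(P+2z),$$
$$L_4=\tfrac1{12}P(P+2z)(3P^2+6Pz+2z^2).$$

*Case $c\ne0$.* Take the curve
$$\big(\log(\widetilde q/q),\ \widetilde m-m,\ \log\widetilde\sigma\big)=-h(a,b,c).$$
Along it, $Q=-hP+\tfrac12h^2c^2t\kappa'+O(|h|^3)$. By (A.7), expansion (3.1) holds with $k=2$ and $\psi=-\tfrac12\mathcal LU$, where
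$$U=(a+c\kappa)^2+2(b+1)z(a+c\kappa)+b(b+2)z^2+c^2t\kappa'.$$

Suppose that $\psi\in\mathcal L\mathcal Q$. Lemma 1 then gives $U\in\mathcal Q$. Comparing imaginary parts gives $b=-1$. Comparing real parts then gives
$$t\kappa'=-\kappa^2+a_1\kappa+a_0-t^2/c^2$$
for some constants $a_0,a_1$. For large $t$, the right side is at most $-(1+\kappa^2)/2$. Thus $(\arctan\kappa)'\le-1/(2t)$ for large $t$, which is impossible because $\arctan\kappa$ is bounded. Hence $D$ is injective and the order is 2.

*Case $c=0$.* Now each $L_j$ is a polynomial in $z$ with real coefficients. We use two facts about such polynomials.

First, a polynomial of degree less than $r$ with small coefficients is exactly of the form (A.6), for a parameter that depends smoothly on those coefficients. For $r=3$, this holds because the last term of (A.6) is $(\widetilde\sigma^2-1)z^2/2$.

Second, if $U$ has degree exactly $r$, then $\mathcal LU\notin\mathcal L\mathcal Q$. The imaginary part of $U$ has the form required in Lemma 1, since $\kappa=-t^2$ when $r=3$. It is therefore enough to check that $U\notin\mathcal Q$. For $r=1$ and $r=3$, this follows by comparing imaginary parts. For $r=2$, $U\in\mathcal Q$ would require $\sigma$ to be unknown and $\kappa$ to be affine in $t^2$. As $\kappa(0+)=0$, $f_0$ would then be normal, and $r$ would be 3.

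Suppose that $L_1,\dots,L_{k-1}$ have degree less than $r$ and that $L_k$ has degree $r$. By the first fact, we can take the curve along which $Q=-\sum_{j<k}h^jL_j$. Then (A.7) gives (3.1) with $\psi=-\mathcal LL_k$. By the second fact, the order is $k$. It remains to read off the degrees. In all cases $\deg L_1<r$.

- If $b\in\{0,-2\}$, then $a\ne0$, because $a\delta+b>0$. The formulas above give $\deg L_j=j-1$ for $j=2,3,4$. Hence $k=r+1$.
- If $b\notin\{0,-2\}$, then $r\ge2$ and $\deg L_2=2$. When $r=3$, (3.4) gives $b>0$, so $\deg L_3=3$. Hence $k=r$. $\square$

### A.5. Proof of Theorem 3

Take $\mu=0$. Let $G^-$ be the reflection of $G$, and put $\Gamma=G+G^-$ and $\omega=dG^-/d\Gamma$. The function $\omega-1/2$ is odd. Also $E\omega>0$, because $G$ and $G^-$ both dominate $p\eta$. For odd functions $A$, we have $EA^2=\frac12\int A^2d\Gamma$.

The functions $A_w$ are dense among the odd elements of $L^2(\Gamma)$. Indeed, if an odd $B$ is orthogonal to all of them, then the odd measure $B\,d\Gamma$ has zero sine transform and so vanishes.

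Let $\mathcal O$ be the closure of $\{\bar A_w:w\in\mathcal H\}$ in $L^2(G)$. It contains $A-EA$ for every odd $A\in L^2(G)$. We say that $v\in\mathcal H$ has *score* $S\in\mathcal O$ if
$$\langle w,v\rangle=-E(\bar A_wS)\quad\text{for all }w\in\mathcal H.$$
By the Riesz theorem, a score exists exactly when $|\langle w,v\rangle|^2\le CE\bar A_w^2$ for all $w$, and it is then unique.

**Lemma 2.** *An element $v$ has a score if and only if*
$$v(t)=-\frac12\int\sin(tx)B(x)\,d\Gamma(x) \tag{A.8}$$
*for some odd $B\in L^2(\Gamma)$. The score is then $B-\omega E(B)/E(\omega)$.*

*Proof.* If a score exists, then $|\langle w,v\rangle|^2\le CEA_w^2$. The Riesz theorem on the odd elements of $L^2(\Gamma)$ gives (A.8).

Conversely, (A.8) says that $\langle w,v\rangle=-E(A_wB)$. We have $E(A_w\omega)=\int A_w\,\omega(1-\omega)\,d\Gamma=0$, because $\omega(1-\omega)$ is even. The stated function has mean zero and is odd up to an additive constant. It therefore belongs to $\mathcal O$ and is the score. $\square$

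**Lemma 3.** *Suppose that the columns of $D_\gamma$ have scores, forming the vector $S_\gamma$.*

1. *If $\psi$ has a score $S_1$, put $S=(S_1,S_\gamma^{\mathrm T})^{\mathrm T}$. Then $V=\{E(SS^{\mathrm T})\}^{-1}$ and $\ell=VS$.*
2. *Otherwise the first row and column of $V$ vanish, and the remaining block is $\{E(S_\gamma S_\gamma^{\mathrm T})\}^{-1}$.*

*Proof.* In case 1, $D^*w=-E(\bar A_wS)$. The matrix $I=E(SS^{\mathrm T})$ is nonsingular because $D$ is injective. Choose $w_j$ with $\bar A_{w_j}\to-\mathbf u^{\mathrm T}I^{-1}S$. Then $D^*w_j\to\mathbf u$, so (3.2) gives $V\le I^{-1}$. Passing to the limit in $D^*w_\lambda=\mathbf u$ shows that $E(S\ell^{\mathrm T})$ is the identity matrix. Hence $\ell-I^{-1}S$ has covariance $V-I^{-1}\le0$, which proves the claim.

In case 2, there are $w_j$ with $\langle w_j,\psi\rangle=1$ and $E\bar A_{w_j}^2\to0$. Then $D^*w_j\to(1,0,\dots,0)^{\mathrm T}$, and (3.2) gives $V_{11}=0$. Since $V$ is nonnegative definite, its first row and column vanish. The value in (3.2) thus does not depend on $u_1$, and the first constraint can be dropped.

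Let $I_\gamma=E(S_\gamma S_\gamma^{\mathrm T})$. The Cauchy–Schwarz inequality shows that the remaining block is at least $I_\gamma^{-1}$. Approximating $-\mathbf u_\gamma^{\mathrm T}I_\gamma^{-1}S_\gamma$ as in case 1 shows that it is at most $I_\gamma^{-1}$. $\square$

By C2, the columns of $D_\gamma$ have the form (A.8), with $B$ given by the last $d-1$ entries in Section 5.

For $\psi=-pt\varphi_\eta(t)$, equation (A.8) says that the distributional derivative of $\eta$ is the finite measure $-B\,d\Gamma/(2p)$. This forces $\eta$ to have a density, so $\Gamma$ has one too. The density $\eta$ is then absolutely continuous, with
$$B(x)=-2p\eta'(x)/\{g(x)+g(-x)\}.$$
Square integrability of this $B$ is (5.1). Conversely, (5.1) makes $\eta'$ integrable, and integration by parts gives (A.8). Theorem 3 now follows from Lemmas 2 and 3 and Theorem 1. $\square$

### A.6. Proof of Theorem 4

Take $\mu=0$. For a curve $\gamma(h)=(p(h),\alpha(h))$ as in (3.1), put
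$$\nu_h(x)=\{1-p(h)\}f\{x;\alpha(h)\},\qquad\dot\nu=\partial_h\nu_h|_{h=0}.$$
Since $k\ge2$, differentiating (3.1) at zero gives $-pt\varphi_\eta(t)=\int\sin(tx)\dot\nu(x)\,dx$. Under either hypothesis of the theorem, it follows that $\eta$ has a differentiable density with
$$2p\eta'(x)=\dot\nu(x)-\dot\nu(-x). \tag{A.9}$$

We first work under C3, and verify C3 for the normal family afterwards. By Hölder's inequality and the positivity of $g$, condition C3 implies $\int M<\infty$ and $\int M^2/g<\infty$. In particular, the columns of $D_\gamma$ have scores.

*The asymmetric remainder.* Put $\chi_h=g-\nu_h$ and $R_h(y)=\chi_h(h+y)-\chi_h(h-y)$. Then $R_h$ is odd, $R_0=0$, and
$$\Psi\{h,\gamma(h)\}(t)=\frac12\int\sin(ty)R_h(y)\,dy.$$
By (A.9) and C3, $R_h(y)$ has $k$ derivatives in $h$, jointly continuous in $(h,y)$. They are bounded by $CM(x)$ when $h$ and $y-x$ are small. Expansion (3.1) and uniqueness of the sine transform show that the derivatives of order less than $k$ vanish at $h=0$. Taylor's theorem then gives an odd function $R$ with
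$$h^{-k}R_h(x-h)\to R(x),\qquad|R_h(x-h)|\le C|h|^kM(x),\qquad\psi(t)=\frac12\int\sin(tx)R(x)\,dx.$$
By Lemma 2, $\psi$ has a score $S_1$, corresponding to $B(x)=-R(x)/\{g(x)+g(-x)\}$.

Lemma 3 now shows that $\tau^2>0$, and that $\ell_1/\tau^2=S_1+\xi^{\mathrm T}S_\gamma$ for some $\xi$. Replacing the curve by $\gamma(h)+h^k\xi$ changes $\psi$ to $\psi+D_\gamma\xi$ and leaves $\dot\nu$ unchanged. We may therefore assume that $S_1=\ell_1/\tau^2$.

*Restoring symmetry.* Write $x^*=2h-x$, and define
$$\Delta_h(x)=\frac{-R_h(x-h)+\zeta_hg(x^*)}{g(x)+g(x^*)},$$
where the constant $\zeta_h$ is chosen so that $\int\Delta_hg=0$. By dominated convergence, $\zeta_h/h^k$ converges. Therefore
$$|\Delta_h|\le C|h|^k(1+M/g),\qquad\Delta_h/h^k\to S_1\ \text{ in }L^2(G). \tag{A.10}$$
The function
$$s_h(x)=\chi_h(x)+g(x)\Delta_h(x)=\frac{\chi_h(x)g(x^*)+\chi_h(x^*)g(x)+\zeta_hg(x)g(x^*)}{g(x)+g(x^*)}$$
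is symmetric about $h$ and has integral $p(h)$. Since $k\ge2$,
$$|s_h-p\eta+h\dot\nu|\le Ch^2(M+\eta). \tag{A.11}$$

*Restoring positivity.* Let $s_h^+$ and $s_h^-$ be the positive and negative parts of $s_h$. We claim that, as $h\to0$ from a suitable side,
$$\int(s_h^-)^2/g=o(h^{2k}). \tag{A.12}$$
Granting this, let $G_h$ have density
$$g_h=\nu_h+p(h)\,s_h^+\Big/\int s_h^+.$$
It belongs to model (1.1), with parameter $(h,\gamma(h))$. By (A.12) and the Cauchy–Schwarz inequality, $\int s_h^-=o(|h|^k)$. Also, $s_h^+/g$ is bounded in $L^2(G)$. Hence $g_h/g=1+\Delta_h+o(|h|^k)$ in $L^2(G)$, and (A.10) gives (5.2).

To prove (A.12), note that (A.11) gives $s_h\ge p\eta/2-C|h|M$ for small $h$. Thus, wherever $\eta>0$,
$$s_h^-\le C|h|M\,1\{\eta\le C|h|M\}\le C|h|^kM^k\eta^{1-k}\,1\{\eta\le C|h|M\}.$$
We have $g\ge p\eta$. By C3 and dominated convergence, the region $|x|>x_*$ therefore contributes $o(h^{2k})$. If $\eta$ is positive everywhere, then $s_h>0$ on $[-x_*,x_*]$ for small $h$, and (A.12) follows.

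*The normal family.* Here $\eta$ may have zeros. By rescaling and reflection, take $\sigma=1$ and $\delta>0$. Then $\dot\nu(x)=\Pi(x)f_0(x-\delta)$ for a polynomial $\Pi$ of degree at most two. This polynomial is nonzero by (A.9). The vector $\gamma'(0)$ is unique because $D_\gamma$ is injective, so Appendix A.4 shows that $\Pi$ has degree two exactly when $c\neq0$. Equation (A.9) becomes
$$2p\eta'(x)=e^{-\delta^2/2}f_0(x)\{\Pi(x)e^{\delta x}-\Pi(-x)e^{-\delta x}\}. \tag{A.13}$$

Integrating from $x$ to infinity gives $\eta(x)\sim|\Pi(x)|f_0(x-\delta)/(2px)$ as $x\to\infty$. Thus $\eta(x)\ge e^{-x^2/2}$ for large $|x|$. Consequently C3 holds with
$$M(x)=C\exp\Big\{-\Big(\frac12-\frac1{8k}\Big)x^2\Big\}$$
and a sufficiently small $\epsilon$.

It remains to control $s_h^-$ on $[-x_*,x_*]$ when $\eta$ has a zero. The third derivative of $\Pi(x)e^{2\delta x}-\Pi(-x)$ has at most two real zeros. By Rolle's theorem, $\eta'$ has at most five. There are three cases.

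1. *Suppose that $\eta(x_0)=0$ for some $x_0>0$.* Then $\eta'$ vanishes at $0$, $\pm x_0$ and $\pm x_1$, where $x_1$ maximizes $\eta$ over $(x_0,\infty)$. These are all its zeros. Any further zero of $\eta$ would produce another zero of $\eta'$, so $\eta$ vanishes only at $\pm x_0$.

   By (A.9), $\dot\nu(x_0)=\dot\nu(-x_0)$. If this common value were zero, $\Pi$ would be a multiple of $x^2-x_0^2$, and (A.13) would have only three zeros. We can therefore choose the sign of $h$ so that $-h\dot\nu(\pm x_0)>0$. By (A.11), $s_h>0$ on $[-x_*,x_*]$ for small $h$ of that sign.

2. *Suppose that $\eta$ vanishes only at $0$ and $\Pi(0)\ne0$.* Choose the sign of $h$ so that $-h\dot\nu(0)>0$. Again $s_h>0$ on $[-x_*,x_*]$ for small $h$.

3. *Suppose that $\eta$ vanishes only at $0$ and $\Pi(x)=a_1x+a_2x^2$.* Then $\eta'$ is a constant multiple of
$$xf_0(x)\{a_1\cosh(\delta x)+a_2x\sinh(\delta x)\}.$$
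This function must change sign on $(0,\infty)$, so $a_1a_2\ne0$. From $a_2\ne0$ and Theorem 2, we get $k=2$. From $a_1\ne0$, we get $\eta(x)\ge x^2/C$ on $[-x_*,x_*]$.

   On this interval, (A.11) gives $s_h\ge x^2/C-C|hx|-Ch^2$. Hence $s_h^-\le Ch^2\,1\{|x|\le C|h|\}$ there. The contribution to (A.12) is $O(|h|^5)=o(h^4)$.

This proves (A.12), and hence (5.2), in all cases.

*The lower bound.* Expansion (5.2) implies differentiability in quadratic mean with respect to $h^k$. Put $u_0=\sqrt nh_n^k\in\{-u,u\}$. The likelihood expansion for such paths (van der Vaart, 1998, Lemma 25.14) gives, under $G$,
$$\sum_{i=1}^n\log\frac{dG_{h_n}}{dG}(X_i)=\frac{u_0}{\tau^2}Z_{n1}-\frac{u^2}{2\tau^2}+o_p(1).$$
The two sequences of product measures are thus mutually contiguous. By Le Cam's third lemma, $Z_{n1}\to N(u_0,\tau^2)$ in distribution under $G_{h_n}$.

By the Neyman–Pearson lemma, the smallest sum of error probabilities tends to $2\Phi\{-u/(2\tau)\}$. This limit is attained by rejecting $G$ when $Z_{n1}/u_0>1/2$. By Theorem 1 and contiguity, that test is asymptotically equivalent to the test based on $\widehat\mu$.

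Any estimator $T_n$ defines a test by selecting the nearer of $\mu$ and $\mu+h_n$, which proves (5.3). Finally, contiguity gives $\widehat\beta-\beta=O_p(n^{-1/(2k)})$ under $G_{h_n}$, and the parameter of $G_{h_n}$ is within $O(n^{-1/(2k)})$ of $\beta$. $\square$
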